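# A short proof of the global sensitivity of the chi-squared value for tables with public row totals

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The RandChiDist method of Sei and Ohsuga adds Laplace noise to the chi-squared ($\chi^2$) value of an $I\times J$ contingency table with public row totals. Its privacy guarantee rests on a formula for the largest change that one record can cause. The published derivation optimizes the table cell by cell, using three propositions and four lemmas.

**Results:** We prove the formula by elementary algebra for all $I,J\ge2$ and all fixed positive row totals, with empty columns contributing zero to $\chi^2$. The change caused by one record is the difference of two nonnegative terms, one for each affected column. Bounding a single term settles $J\ge3$, and one identity relating the two terms settles $J=2$. We also show that a proposition used for $J=2$ in the published derivation is false as stated, although the theorem is true.

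**Conclusions:** For fixed, public row totals, the $\epsilon$-differential privacy of RandChiDist can be proved with the original constants, without differentiation or optimization over tables.

**Keywords:** Differential privacy, Chi-squared testing, Global sensitivity

## Introduction

Genome-wide association studies compare genotype counts across groups of people, often with the $\chi^2$ test of independence. Summaries of such data can reveal who took part in a study [1]. Differential privacy [2] limits this risk, and one way to achieve it is to add noise in proportion to the global sensitivity of the released statistic. An underestimate of the sensitivity invalidates the guarantee, so its derivation should be easy to check.

Sei and Ohsuga [3] gave the global sensitivity of $\chi^2$ for tables of any size with public row totals. Their main theorem states that the resulting test, RandChiDist, is $\epsilon$-differentially private. They argue by locating the worst pair of neighboring tables, which requires differentiating a rational function with respect to four kinds of cells and comparing boundary values.

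In this paper, we prove the same theorem, including the exactness of both sensitivity constants, by bounding an arbitrary pair of neighboring tables directly. The starting idea is due to Yu et al. [4], who used it for $2\times3$ tables: eliminate from the formula the row in which the record changes. The only external result we use is the Laplace mechanism.

The "Preliminaries" section fixes the definitions, and the "Related work" section reviews earlier arguments. The "Proposed proof" section contains the whole proof. The "Evaluation" section compares it with the original, and the "Discussion" and "Conclusion" sections cover its scope and summarize it.

## Preliminaries

### $\chi^2$ hypothesis test of independence

Let a table have $I\ge2$ rows, $J\ge2$ columns and nonnegative integer entries $O_{i,j}$. Its row totals are $m_i\ge1$, its column totals are $s_j$, and its grand total is $n$. The test statistic is

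$$\chi^2=\sum_{j:\,s_j>0}\ \sum_{i=1}^I\frac{(O_{i,j}-E_{i,j})^2}{E_{i,j}},\qquad E_{i,j}=\frac{m_is_j}{n}.$$

By a *column* we mean an integer vector $z$ with $0\le z_i\le m_i$ for every $i$, and we write $|z|=\sum_i z_i$. Expanding the squares gives the standard form

$$\chi^2=n\sum_{j=1}^J F(O_{1,j},\dots,O_{I,j})-n,\qquad F(z)=\frac1{|z|}\sum_i\frac{z_i^2}{m_i},\quad F(0)=0. \tag{1}$$

### Privacy model

Each record in a database specifies a row and a column. As in [3], we consider only databases with the given row totals. Two of them are *neighboring* if they differ in at most one record. That record can therefore change its column but not its row.

**Definition 1 ($\epsilon$-differential privacy [2])** *For $\epsilon>0$, a randomized mechanism $\mathcal M$ is $\epsilon$-differentially private if $P(\mathcal M(D)\in Y)\le e^\epsilon P(\mathcal M(D')\in Y)$ for all neighboring $D,D'$ and all measurable sets $Y$.*

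**Definition 2 (Global sensitivity)** *The global sensitivity of a real-valued function $f$ is the maximum of $|f(D)-f(D')|$ over neighboring $D,D'$.*

**Theorem 1 (Laplace mechanism [2])** *If $f$ has global sensitivity at most $\Delta$, where $\Delta>0$, then releasing $f(D)+Lap(\Delta/\epsilon)$ is $\epsilon$-differentially private. Here $Lap(\lambda)$ is independent noise with density $e^{-|u|/\lambda}/(2\lambda)$.*

## Related work

Uhler et al. [5] obtained the sensitivity $4n/(n+2)$ for two groups of equal size and three genotypes, with positive margins. Their argument maximizes a directional derivative.

Yu et al. [4] allowed the two groups to differ in size. In their Appendix A, they express $\chi^2$ through the unchanged row and the column totals. The change in $\chi^2$ then becomes a difference of two nonnegative terms, which they bound separately. Equation (5) below extends their identity to any number of rows. Our other additions are the sharp bound on each term when several rows are unchanged (Proposition 1) and the treatment of two columns (Proposition 2).

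Wang et al. [6] calculated sensitivities for larger tables with both row and column totals fixed. This is a different neighboring relation from the one considered here.

Sei and Ohsuga [3] treated all $I\times J$ tables with fixed row totals, following a conference paper [7] that they describe as lacking detailed proofs. The theorem below and the tables that attain its bounds are theirs. We know of no other derivation of the general formula.

### Adversarial model

We retain the model of [3]. A trusted server holds the database and releases the test result. The dimensions $I,J$ and the row totals are public, and an analyst may try to infer the column of an individual record from the release.

## Proposed proof

### Overview

We remove the record that changes and calculate the effect of returning it to either of its two columns. This gives a short expression for the change in $\chi^2$, which two propositions then bound. Table 1 lists the notation.

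**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $\alpha,\beta$ | A row of smallest total, and a row of smallest total among the rest |
| $a$ | Row of the record that changes |
| $m,\ b$ | $m=m_a$ and $b=\min_{i\ne a}m_i$ |
| $\mathbf e_a$ | Column with a single record, in row $a$ |
| $x,\ y$ | The two affected columns, with the changing record removed |

### Global sensitivity of $\chi^2$ value

RandChiDist computes $\chi^{2*}=\chi^2+Lap(\Delta_R/\epsilon)$, where

$$\Delta_R=\begin{cases}\dfrac{n(m_\alpha+m_\beta)}{m_\alpha(m_\beta+1)}&J\ge3,\\[3mm] \dfrac{n^2}{m_\alpha(n-m_\alpha+1)}&J=2.\end{cases} \tag{2}$$

It then reports a decision or a $p$-value. Both are functions of $\chi^{2*}$ and of public quantities, namely $I$, $J$, $\Delta_R$, $\epsilon$ and the significance level.

**Theorem 2 (Sei and Ohsuga [3])** *Fix $I,J\ge2$ and positive row totals, and let empty columns contribute zero to $\chi^2$. The global sensitivity of $\chi^2$ is exactly $\Delta_R$, and RandChiDist is $\epsilon$-differentially private for every $\epsilon>0$.*

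*Proof* Take neighboring databases with different tables, and let $a,m,b,x,y$ be as in Table 1. The affected columns are $(x+\mathbf e_a,\,y)$ in one database, $D$, and $(x,\,y+\mathbf e_a)$ in the other, $D'$. For a column $z$, define

$$d_z=\sum_{i\ne a}z_i,\qquad q_z=\sum_{i\ne a}\frac{z_i^2}{m_i},\qquad h(z)=\frac{d_z^2/m+q_z}{|z|(|z|+1)},\quad h(0)=0. \tag{3}$$

For $z\neq0$, substituting $z_a=|z|-d_z$ gives

$$F(z)=\frac{|z|-2d_z}{m}+\frac{d_z^2/m+q_z}{|z|}. \tag{4}$$

Adding a record in row $a$ increases $|z|$ by one and leaves $d_z$ and $q_z$ unchanged. Hence $F(z+\mathbf e_a)-F(z)=1/m-h(z)$, and this also holds for $z=0$. By (1),

$$\chi^2(D)-\chi^2(D')=n\,\bigl(h(y)-h(x)\bigr). \tag{5}$$

Propositions 1 and 2 below bound the absolute value of (5) by $\Delta_R$, for $J\ge3$ and $J=2$ respectively.

To attain the bound, take $a=\alpha$ and $x=(m_\alpha-1)\mathbf e_\alpha$, so that $h(x)=0$. If $J\ge3$, let $y$ consist of all records of row $\beta$, and put any remaining rows in a third column. If $J=2$, let $y$ consist of all records outside row $\alpha$. Then $|y|=d_y=q_y=w$, where $w=m_\beta$ or $w=n-m_\alpha$ respectively. In both cases,

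$$n\,h(y)=\frac{n(m_\alpha+w)}{m_\alpha(w+1)}=\Delta_R.$$

The global sensitivity is therefore $\Delta_R$, and $\chi^{2*}$ is $\epsilon$-differentially private by Theorem 1. Every event concerning the output of RandChiDist is an event concerning $\chi^{2*}$, so the output has the same guarantee. □

It remains to prove the two propositions.

**Proposition 1** *Every column $z$ satisfies*

$$0\le h(z)\le\frac1m+\Bigl(1-\frac1m\Bigr)\frac1{b+1}=\frac{m+b}{m(b+1)}. \tag{6}$$

*Consequently, $|h(y)-h(x)|\le\dfrac{m_\alpha+m_\beta}{m_\alpha(m_\beta+1)}$.*

*Proof* Nonnegativity and the case $z=0$ are clear. Let $z\ne0$, and write $d=d_z$ and $q=q_z$. We have $q\le d$ because $z_i\le m_i$, and $bq\le d^2$ because $b\le m_i$ for $i\ne a$. Thus both $d^2+q$ and $(b+1)q$ are at most $d^2+d\le|z|(|z|+1)$. Dividing the identity

$$\frac{d^2}{m}+q=\frac1m(d^2+q)+\Bigl(1-\frac1m\Bigr)q$$

by $|z|(|z|+1)$ gives (6).

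Both $h(x)$ and $h(y)$ lie in the interval (6), so they differ by at most its length. If $a=\alpha$, then $b=m_\beta$ and this length is the asserted bound. Otherwise $b=m_\alpha$ and $m\ge m_\beta\ge m_\alpha$, so

$$\frac{m+m_\alpha}{m(m_\alpha+1)}\le\frac{m_\beta+m_\alpha}{m_\beta(m_\alpha+1)}\le\frac{m_\alpha+m_\beta}{m_\alpha(m_\beta+1)}.\qquad\square$$

**Proposition 2** *If $J=2$, then $|h(y)-h(x)|\le\dfrac{n}{m_\alpha(n-m_\alpha+1)}$.*

*Proof* Write $\mu=m_\alpha$, and note that $\mu\le m\le n-\mu$. By symmetry, assume that $s=|x|$ and $t=|y|$ satisfy $s\le t$. We have $s+t+1=n\ge2$, so $t\ge1$. Let $\delta=d_y-d_x$.

There are only two columns, so $x_i+y_i=m_i$ for $i\ne a$, and $d_x+d_y=n-m$. Factoring differences of squares gives $q_y-q_x=\delta$ and $d_y^2-d_x^2=(n-m)\delta$. By (3),

$$t(t+1)h(y)-s(s+1)h(x)=\frac{n\delta}{m}.$$

Since $s(s+1)=t(t+1)-n(t-s)$, this can be written as

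$$h(y)-h(x)=\frac{n}{t(t+1)}\Bigl(\frac\delta m-(t-s)h(x)\Bigr). \tag{7}$$

For the upper bound on (7), use $(t-s)h(x)\ge0$ and

$$\delta(n-m+1)=d_y(d_y+1)-d_x(d_x+1)\le t(t+1).$$

These give

$$h(y)-h(x)\le\frac n{m(n-m+1)}\le\frac n{\mu(n-\mu+1)},$$

where the last step holds because the first denominator minus the second is $(m-\mu)(n+1-m-\mu)\ge0$.

For the lower bound on (7), use

$$h(x)\le\frac1m+\Bigl(1-\frac1m\Bigr)\frac1\mu,\qquad \delta=t-s+x_a-y_a\ge t-s-(m-1).$$

The first inequality follows from (6) and $b\ge\mu$, and the second from $y_a\le m-1$. On substituting them in (7), the terms $(t-s)/m$ cancel, and we obtain

$$h(x)-h(y)\le\Bigl(1-\frac1m\Bigr)\frac{n(t-s+\mu)}{\mu\,t(t+1)}\le\Bigl(1-\frac1m\Bigr)\frac n{\mu(n-\mu)}\le\frac n{\mu(n-\mu+1)}.$$

The middle step holds because the integers $t-s+\mu$ and $n-\mu$ have sum $2t+1$, so their product is at most $t(t+1)$. The last step holds because $m\le n-\mu+1$. □

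## Evaluation

We compare the two proofs separately for each case of (2).

For $J\ge3$, the proof in [3] determines the extremal entries of the two affected columns in Lemmas 1–4 and combines them in Proposition 2 of that paper. It then evaluates $\chi^2$ on the resulting tables and differentiates again to select the rows. Here, identity (5) and the inequalities $q\le d$ and $bq\le d^2$ replace the four lemmas. The extremal tables are needed only to show that the bound is attained.

For $J=2$, the proof in [3] rests on Proposition 3 of that paper, whose proof is left to analogy with an earlier lemma. It asserts that, for any given row $a$, the change is largest when all other rows lie in one column. The maximum would then be $n^2/(m_a(n-m_a+1))$.

This assertion can fail when row $a$ is not a smallest row. Take row totals $(4,1,1)$ and $a=1$, for which the asserted maximum is $3$. The neighboring tables

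$$\begin{pmatrix}4&0\\1&0\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3&1\\1&0\\0&1\end{pmatrix}$$

have $\chi^2$ values $6$ and $21/8$, which differ by $27/8>3$. Equation (5) gives the same difference, since $h(0,0,1)=5/8$ and $h(3,1,0)=1/16$. The example is consistent with Theorem 2, because $\Delta_R=6$. Our Proposition 2 bounds the change in every row in terms of the smallest row total, and so also closes this gap.

## Discussion

Identity (5) explains the two cases of (2). The change is large when one affected column contains only records of row $a$ and the other consists of a single small row. With three or more columns, the remaining rows can be placed elsewhere. With two columns they must enter $x$ or $y$, and (7) expresses the resulting constraint.

Some authors require all column totals to be positive [4, 5]. Restricting the collection of databases cannot increase the sensitivity, so the upper bound and the privacy guarantee also hold under that convention. The convention for empty columns matters only for attaining the bound.

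The theorem concerns privacy when the row totals are fixed and public. We make no claim about protecting those totals, or about the Type I error and power of the test.

## Conclusion

We gave a short, self-contained proof of Sei and Ohsuga's sensitivity formula, and hence of the privacy of RandChiDist, for all $I\times J$ tables with $I,J\ge2$ and fixed positive row totals. The proof extends the two-row identity of Yu et al., bounds the contribution of one column, and uses one further identity when $J=2$.
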